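# A Spectral Criterion for the Ergodicity of Tame Nonstationary Markov Chains

Claude

*Autonomous unpublished manuscript*

We consider finite nonstationary Markov chains whose transition probabilities lie within constant factors of a *tame* family, that is, one whose monomial ratios satisfy a bounded-variation condition. Each transition may, for instance, follow its own logarithmico-exponential function of time. Neither reversibility nor a common small parameter is required. For such chains we prove that the asymptotic rank of the products of transition matrices equals the number of eigenvalues with $\sum_t(1-|\lambda_k(t)|)<\infty$. In particular, weak ergodicity holds exactly when the spectral gaps have infinite sum. If the transition probabilities are asymptotically equal to a tame family, the invariant vector is unique, and the limiting matrix has aperiodic ergodic components, then the products converge, and we find the exact decay exponents of the slow modes. For tame chains this answers the question of Gidas on limiting matrices with more than two ergodic components. A three-state example shows that without regularity no series criterion exists, and that his two-component theorem fails as stated. We also extend Hajek's criterion to Metropolis annealing with tame time-dependent energies.

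**KEY WORDS:** Nonstationary Markov chains; weak and strong ergodicity; spectral gap; spanning forests; annealing algorithm.

## 1. INTRODUCTION

This paper gives a necessary and sufficient condition for a finite nonstationary Markov chain to forget its initial state, under a regularity assumption which we call tameness. The condition is that the spectral gaps of the one-step matrices have infinite sum. When it fails, the remaining eigenvalues determine how much of the initial state is remembered.

Gidas (Ref. 15, Theorem 1.1) considered chains whose one-step matrices converge to a matrix with aperiodic ergodic components. For two components he stated that the initial state is forgotten if and only if a certain series diverges. Its terms are the first-order transition rates between the components. He also stated that the law of the chain then converges to the limit of the instantaneous invariant vectors, if that limit exists. He asked whether an equally sharp theorem holds for three or more components.

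The sharp results obtained since then for chains with several time scales concern a single small parameter. Hajek (Ref. 16) settled the annealing algorithm with a fixed energy and a monotone temperature. Tsitsiklis (Ref. 27), Connors and Kumar (Ref. 9), and Chiang and Chow (Ref. 7) treated nonreversible chains with transition probabilities of order $\varepsilon(t)^{a_{ij}}$, under monotonicity or smoothness conditions on $\varepsilon(t)$. In that setting Niemiro and Pokarowski (Ref. 23) described the tail $\sigma$-field in terms of the exponents $a_{ij}$. Recent work on the same class is in Ref. 4.

Anily and Federgruen (Ref. 2) allowed more general classes of eventually monotone functions and obtained sufficient conditions. Freidlin and Koralov (Ref. 12) and Betz and Le Roux (Ref. 5) allowed rates of unrelated orders, assuming that ratios of products of rates converge, but their chains are homogeneous in time. Results under structural assumptions, such as stability of the marginals or double stochasticity, can be found in Refs. 25 and 26.

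To state our results, let $\Omega=\{1,\dots,n\}$ with $n\ge2$. Let $P(t)=(p_{ij}(t))$, $t\ge1$, be stochastic matrices on $\Omega$, and put

$$P^{(s,t)}=(p^{(s,t)}_{ij})=P(s+1)\cdots P(t),\qquad P^{(s,s)}=I \tag{1.1}$$

Write $\delta(B)=\frac12\max_{i,j}\sum_l|b_{il}-b_{jl}|$. The chain is *weakly ergodic* if $\delta(P^{(s,t)})\to0$ as $t\to\infty$ for every $s$. List the eigenvalues of $P(t)$ with multiplicity, so that $1=|\lambda_1(t)|\ge\cdots\ge|\lambda_n(t)|$, and set

$$\gamma_k(t)=1-|\lambda_k(t)| \tag{1.2}$$

Let $W(t)=(w_{ij}(t))$ be nonnegative $n\times n$ matrices, not necessarily stochastic. A *monomial* is a product of at most $D=n2^n$ positive entries of $W$. Repetitions are allowed, and so is the empty product 1. If $W(t)$ and $W(t+1)$ have the same zero pattern, put

$$v(t)=\max_{M,M'}\left|\frac{M(t+1)}{M(t+1)+M'(t+1)}-\frac{M(t)}{M(t)+M'(t)}\right| \tag{1.3}$$

where $M,M'$ run over the monomials. Otherwise put $v(t)=1$. We call $W$ *tame* if $\sum_tv(t)<\infty$. The chain is *comparable* to $W$ if, for some $\kappa\ge1$,

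$$\kappa^{-1}w_{ij}(t)\le p_{ij}(t)\le\kappa\,w_{ij}(t)\qquad\text{for all }i,j,t \tag{1.4}$$

It is *equivalent* to $W$ if in addition $p_{ij}(t)=(1+o(1))w_{ij}(t)$.

Tameness is a bounded-variation version of the hypothesis of Refs. 5 and 12. It holds whenever the zero pattern is eventually constant and every ratio $M/M'$ is eventually monotone. This includes $w_{ij}=\varepsilon(t)^{a_{ij}}$ with $\varepsilon$ monotone. By Hardy's theorem (Ref. 17), it also includes every family of logarithmico-exponential functions, which are the functions built from $t$ and constants by algebraic operations, $\exp$, and $\log$. An example is $w_{ij}=t^{-a_{ij}}(\log t)^{b_{ij}}(\log\log t)^{c_{ij}}$ for large $t$.

Our main result is the following.

**Theorem 1.1.** Suppose that the chain is comparable to a tame family, and let

$$r=\#\Big\{k\in\{1,\dots,n\}:\ \sum_t\gamma_k(t)<\infty\Big\} \tag{1.5}$$

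(1) For every $s$, each limit point of $P^{(s,t)}$ as $t\to\infty$ has rank at most $r$. For all sufficiently large $s$, each has rank exactly $r$.

(2) The bounded solutions of $h_{t-1}=P(t)h_t$, $t\ge1$, form a vector space of dimension $r$.

(3) The chain is weakly ergodic if and only if

$$\sum_t\gamma_2(t)=\infty \tag{1.6}$$

Here $P(t)$ need not converge, and its limit points may be periodic. The statement resembles Levinson's theorem on asymptotic integration (Ref. 8, Chap. 3). That theorem requires distinct limiting eigenvalues and a perturbation which is summable or of bounded variation. In Theorem 1.1 many eigenvalues may coalesce, and each entry may be multiplied by an arbitrary sequence bounded away from 0 and $\infty$.

We derive Theorem 1.1 from an inequality valid for every chain. For a stochastic matrix $B$, let $\Lambda^kB$ be the matrix of its $k\times k$ minors. Put $d_k(B)=\|\Lambda^kB\|$, where the norm is the largest absolute row sum. Then $d_k(B)=0$ exactly when $B$ has rank less than $k$, and we shall see that $\delta\le d_2\le2\delta$.

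**Theorem 1.2.** Let (1.4) hold, with $W$ not necessarily tame. There are constants $c,C>0$, depending only on $n$ and $\kappa$, with the following property. For $2\le k\le n$ and $s<t$, put $\Gamma_k=\sum_{u=s+1}^t\gamma_k(u)$ and $V=\sum_{u=s+1}^{t-1}v(u)$. Then

$$d_k(P^{(s,t)})\le2\exp(-c\,\Gamma_k+CV) \tag{1.7}$$

$$d_k(P^{(s,t)})\ge(2n)^{-n}\qquad\text{if }\Gamma_k+V\le c \tag{1.8}$$

One may always take $W=P$. Thus (1.6) also implies weak ergodicity when the variation is infinite but of smaller order than the sum of the gaps. Both theorems are proved in Section 2.

Next we identify the limit. Assume that the chain is comparable to a tame family $W$, and that $P(t)$ has a unique invariant probability vector $\pi(t)$ for large $t$. A *forest* is a directed graph on $\Omega$ without cycles in which each vertex has at most one outgoing edge. The vertices with no outgoing edge are its *roots*. Its weight is the product of $w_{ij}(t)$ over its edges.

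Let $\sigma_k(t)$ be the total weight of the forests with $k$ roots, and put $\sigma_0=0$. Let $F_k(t)$ be the matrix whose $(i,j)$ entry is the total weight of those among them in which $i$ leads to the root $j$. For large $t$ and $1\le k\le n$, we have $\sigma_k>0$, and $F_k/\sigma_k$ is a stochastic matrix. By tameness it converges. Define

$$\ell=\max\Big\{k:\ \sum_t\frac{\sigma_{k-1}(t)}{\sigma_k(t)}<\infty\Big\},\qquad\Pi=\lim_{t\to\infty}\frac{F_\ell(t)}{\sigma_\ell(t)} \tag{1.9}$$

where the sum is over large $t$. We write $x\asymp y$ if $x/y$ is bounded away from 0 and $\infty$.

**Theorem 1.3.** Suppose that the chain is comparable to a tame family $W$, and that $\pi(t)$ is unique for large $t$.

(1) A state $j$ satisfies $\lim_tp^{(s,t)}_{ij}=0$ for all $s$ and $i$ if and only if $\Pi_{jj}=0$.

(2) Suppose further that the chain is equivalent to $W$, so that $P=\lim P(t)$ exists. Suppose that $P$ has $m\ge1$ ergodic components, all aperiodic, and possibly transient states. Then $\gamma_k\asymp\sigma_{k-1}/\sigma_k$ for $k\ge2$ and large $t$, so $\ell=r$. The limits $\pi=\lim\pi(t)$ and $P^{(s,\infty)}=\lim_tP^{(s,t)}$ exist, the matrix $\Pi$ is a projection of rank $r$, and

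$$P^{(s,\infty)}=P^{(s,\infty)}\Pi,\qquad\lim_{s\to\infty}P^{(s,\infty)}=\Pi \tag{1.10}$$

In particular, $\lim_tp_{ij}^{(s,t)}=\pi_j$ for all $s,i,j$ if and only if (1.6) holds.

(3) Under the hypotheses of (2), for $r<k\le m$ and all sufficiently large $s$,

$$\log d_k(P^{(s,t)})\sim-\sum_{u=s+1}^t[\gamma_2(u)+\cdots+\gamma_k(u)]\qquad\text{as }t\to\infty \tag{1.11}$$

In particular, if $m\ge2$ and (1.6) holds, then $\log\delta(P^{(s,t)})\sim-\sum_{u=s+1}^t\gamma_2(u)$ for such $s$.

This theorem is proved in Section 3. Part (2) is, for tame chains, the theorem that Gidas asked for. The series may be taken to be $\sum\sigma_1/\sigma_2$, whose terms are explicit rational functions of the rates.

Theorem 1.1 of Ref. 15 has no regularity assumption, but some such assumption is unavoidable. The Appendix gives two three-state chains, with $m=2$, which use the same matrices in a slightly different order, and only one of which is weakly ergodic. Hence no criterion of the form $\sum_t\Phi(P(t))=\infty$ with $\Phi\ge0$ is valid in general. The same family of matrices shows that part (2) of that theorem is incorrect as stated. It also shows that $\pi(t)$ can converge while $P^{(0,t)}$ does not, a possibility left open in Ref. 15.

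Our last result concerns annealing. Let $Q=(q_{ij})$ be a symmetric irreducible stochastic matrix with positive diagonal, and let $H_t$ be real functions on $\Omega$. Consider the Metropolis chain

$$p_{ij}(t)=q_{ij}\exp\{-[H_t(j)-H_t(i)]^+\},\qquad i\ne j \tag{1.12}$$

Its invariant vector is proportional to $e^{-H_t}$. Let $H_t(i,j)$ be the minimum, over $Q$-paths from $i$ to $j$, of the largest value of $H_t$ on the path. Say that $i$ is *below* $j$ if $H_t(j)-H_t(i)\to+\infty$. With $\min\emptyset=+\infty$, put

$$E_t(j)=\min_{i\text{ below }j}H_t(j,i)-H_t(j) \tag{1.13}$$

$$E_t=\max_{i\ne j}[H_t(i,j)-H_t(i)-H_t(j)]+\min_iH_t(i) \tag{1.14}$$

**Theorem 1.4.** Suppose that the chain (1.12) is comparable to a tame family. This holds if each $H_t(i)$ differs by $O(1)$ from a logarithmico-exponential function of $t$.

(1) A state $j$ satisfies $\lim_tp_{ij}^{(s,t)}=0$ for all $s$ and $i$ if and only if $\sum_te^{-E_t(j)}=\infty$.

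(2) The chain is weakly ergodic if and only if $\sum_te^{-E_t}=\infty$. If it is equivalent to a tame family, as it is when the $O(1)$ above is $o(1)$, then the same condition is necessary and sufficient for $\lim_tp^{(s,t)}_{ij}=\lim_t\pi_j(t)$ to hold for all $s,i,j$.

For $H_t=\beta(t)U$ with $\beta(t)\uparrow\infty$, part (1) is Hajek's criterion for these chains, and $E_t/\beta(t)$ is the constant of Holley and Stroock (Ref. 18). For time-dependent energies, sufficient conditions are given in Refs. 10 and 14. Theorem 1.4 also decides the borderline cases. For instance, if $E_t(j)=\log t+c\log\log t+O(1)$, then the probability of $j$ tends to zero from every start exactly when $c\le1$. The proof is in Section 4.

## 2. COLLISION TIMES AND THE ASYMPTOTIC RANK

In this section we prove Theorems 1.2 and 1.1. We run $k$ independent copies of the chain until two of them meet. For a fixed matrix this takes a time of order $1/\gamma_k$. The mean meeting time, maximized or minimized over the rates allowed by (1.4), will serve as a Lyapunov function, and $v(t)$ will control its variation.

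Column vectors carry the maximum norm, and inequalities between vectors or matrices are entrywise.

**Lemma 2.1.** Fix a zero pattern of $W$. Let $A$ and $B\ne0$ be linear combinations of monomials with nonnegative coefficients, such that each monomial of $A$ occurs in $B$. Then, at times with this pattern,

$$\frac{A(t)}{B(t)}\le C,\qquad\left|\frac{A(t+1)}{B(t+1)}-\frac{A(t)}{B(t)}\right|\le Cv(t)$$

where $C$ depends only on the coefficients.

*Proof.* Write $A=\sum\alpha_MM$ and $B=\sum\beta_MM$, and let $\beta$ be the least nonzero $\beta_M$. Every monomial involved is at most $B/\beta$, which gives the first bound. The difference in the second bound equals

$$\frac{\sum_{M,M'}\alpha_M\beta_{M'}\,[M(t+1)M'(t)-M(t)M'(t+1)]}{B(t)B(t+1)}$$

By (1.3), the modulus of each bracket is at most

$$v(t)\,(M+M')(t)\,(M+M')(t+1)\le4\beta^{-2}v(t)B(t)B(t+1)\qquad∎$$

Let $\mathcal X$ be a finite set and $\partial$ an extra point. Given rates $q(x,y)\ge0$ for $x\in\mathcal X$ and $y\in\mathcal X\cup\{\partial\}$, $y\ne x$, define

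$$L_qg(x)=\sum_yq(x,y)[g(y)-g(x)],\qquad g(\partial)=0$$

Assume that $\partial$ can be reached from every $x$. We use the matrix-tree and matrix-forest theorems (Refs. 6, 13, and 24) in the following form. The determinant of $-L_q$ is the total $q$-weight of the forests on $\mathcal X\cup\{\partial\}$ whose only root is $\partial$. The inverse $G_q=(-L_q)^{-1}$ is given by

$$G_q(x,y)=\frac{\text{weight of the forests with root set }\{\partial,y\}\text{ in which }x\text{ leads to }y}{\text{weight of the forests with root set }\{\partial\}} \tag{2.1}$$

In particular $G_q\ge0$, and its diagonal is positive.

The next lemma is an instance of Howard's policy improvement argument (Ref. 19).

**Lemma 2.2.** Let each rate $q(x,y)$ range independently over $\{0\}$ or over a compact interval in $(0,\infty)$, and let $\mathcal Q$ be the resulting box. Assume that $\partial$ can be reached from every $x$. For a function $f$ on $\mathcal X$, let $g^+$ and $g^-$ be the pointwise maximum and minimum of $G_qf$ over the vertices $q$ of $\mathcal Q$. Then

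$$L_qg^+\le-f\le L_qg^-\qquad\text{for all }q\in\mathcal Q \tag{2.2}$$

*Proof.* Choose a vertex $q^*$ which maximizes $\sum_xG_qf(x)$ among the vertices, and put $g=G_{q^*}f$. Suppose that $L_qg(x)>-f(x)$ for some $q\in\mathcal Q$ and some $x$. By linearity we may take $q$ to be a vertex. Let $q'$ be the vertex which agrees with $q$ in row $x$ and with $q^*$ elsewhere. Then $-L_{q'}g=f-\eta1_x$ with $\eta>0$, so $G_{q'}f=g+\eta G_{q'}1_x$. This contradicts the choice of $q^*$.

Thus $-L_qg\ge f$ for every $q\in\mathcal Q$. It follows that $g\ge G_qf$ for every $q$, so $g=g^+$. Replacing $f$ by $-f$ gives the other inequality. ∎

Now fix $2\le k\le n$, and let $\mathcal X$ be the set of $k$-element subsets of $\Omega$. Place one particle at each point of $S\in\mathcal X$, and move the particles independently according to a stochastic matrix $B$. A *collision* occurs when two particles occupy the same state at the same time. Let $\omega_S(B)$ be the probability of a collision after one step. Let $K_B(S,S')$ be the probability that the particles then occupy the set $S'\in\mathcal X$.

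The number $K_B(S,S')$ is the permanent of the submatrix $B[S,S']$. It therefore dominates the determinant, an observation in the spirit of Karlin and McGregor (Ref. 21):

$$|\Lambda^kB|\le K_B \tag{2.3}$$

Hence $d_k(B)\le1$. By the Cauchy–Binet formula, $\Lambda^k$ is multiplicative, so $d_k$ is submultiplicative. The inequalities $\delta\le d_2\le2\delta$ follow from the identities

$$b_{il}-b_{jl}=\sum_{l'}(b_{il}b_{jl'}-b_{il'}b_{jl})$$

$$b_{il}b_{jl'}-b_{il'}b_{jl}=(b_{il}-b_{jl})b_{jl'}-(b_{il'}-b_{jl'})b_{jl}$$

**Lemma 2.3.** Let $B$ be stochastic, and put $\gamma_k=1-|\lambda_k(B)|$.

(a) If $\omega_S(B)\le1/(2n^2)$ for some $S$, then $d_k(B)\ge(2n)^{-n}$.

(b) Let $T_k(B)$ be the maximum over $S$ of the mean time to the first collision when $B$ is iterated. Then $c/\gamma_k\le T_k(B)\le C/\gamma_k$, with $c,C>0$ depending only on $n$. In particular, $T_k(B)=\infty$ if and only if $\gamma_k=0$.

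*Proof.* (a) The Gram matrix of the rows of $B$ indexed by $S$ has diagonal entries at least $1/n$. Its other entries lie between 0 and $\omega_S(B)$. Its eigenvalues are therefore at least $1/(2n)$. By the Cauchy–Binet formula, $\sum_{S'}(\det B[S,S'])^2\ge(2n)^{-k}$. Since each minor has modulus at most 1, (a) follows.

(b) The spectral radius of $\Lambda^kB$ is $|\lambda_1\cdots\lambda_k|$, which lies between $1-k\gamma_k$ and $1-\gamma_k$. By (2.3), the spectral radius of $K_B$ is at least $1-k\gamma_k$. Hence $T_k(B)=\|\sum_{j\ge0}K_B^j\|\ge1/(n\gamma_k)$.

For the upper bound we may assume $\gamma_k>0$. (For $k=2$, compare Ref. 20.) Let $N=\binom nk$. Choose $c_0$ so large that $(1+e^{-c_0})^N-1<(2n)^{-n}$, and put $p=\lceil c_0/\gamma_k\rceil$. The $N\times N$ matrix $\Lambda^kB^p$ has norm at most 1 and spectral radius at most $e^{-c_0}$. The Cayley–Hamilton theorem gives

$$d_k(B^{pN})\le\sum_{j=1}^N\binom Nje^{-c_0j}<(2n)^{-n}$$

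By (a), from every $S$ a collision occurs within $pN$ steps with probability at least $1/(2n^2)$. Thus $T_k(B)\le2n^2pN\le C/\gamma_k$. ∎

*Proof of Theorem 1.2.* We may assume that $W(s+1),\dots,W(t)$ have the same zero pattern. Indeed, each change of pattern contributes 1 to $V$. By submultiplicativity it costs a factor 2 in (1.7), which is absorbed if $C\ge\log2$. In (1.8) a change cannot occur if $c<1$.

Write $K_u=K_{P(u)}$, and let $\partial$ stand for a collision. For $S'\ne S$, let $q_u(S,S')$ be the sum of $\prod_{i\in S}w_{i\varphi(i)}(u)$ over the bijections $\varphi:S\to S'$. Let $q_u(S,\partial)$ be the same sum over the noninjective maps $\varphi:S\to\Omega$. By (1.4), we have $K_u-I=L_q$ for some $q$ in the box $\mathcal Q_u$ with sides $[\kappa^{-k}q_u,\kappa^kq_u]$.

Suppose first that $\partial$ cannot be reached from some $S$. Then $\Gamma_k=0$ by Lemma 2.3(b), so (1.7) is trivial. Also $\omega_S(P^{(s,t)})=0$, so (1.8) follows from Lemma 2.3(a).

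Otherwise, apply Lemma 2.2 to $\mathcal Q_u$ with $f=1$, obtaining $g_u^\pm$. Put

$$N_u=\sum_SG_{q_u}1(S),\qquad h_u^\pm=g_u^\pm/N_u$$

By (2.1), all the vectors $G_q1$ with $q\in\mathcal Q_u$ agree up to bounded factors. One of them is the vector of mean collision times for $P(u)$. Lemma 2.3(b) and (2.2) therefore give

$$N_u^{-1}\asymp\gamma_k(u),\qquad\max_Sh_u^-(S)\ge c_1 \tag{2.4}$$

$$K_uh_u^+\le h_u^+-N_u^{-1},\qquad K_uh_u^-\ge h_u^--N_u^{-1} \tag{2.5}$$

We next bound the variation of $h_u^\pm$. By (2.1), $N_u=A(u)/B(u)$, where $B$ is the denominator in (2.1) and $A$ is the sum of all the numerators. These are polynomials in the entries of $W$ with nonnegative coefficients, of degree at most $k\binom nk\le D$.

A vertex of $\mathcal Q_u$ is specified by a choice $\theta$ of factors $\kappa^{\pm k}$, and the set of choices does not depend on $u$. At that vertex, $G_q1(S)=A_{\theta,S}(u)/B_\theta(u)$. The polynomial $B_\theta$ has the same monomials as $B$, and every monomial of $A_{\theta,S}$ occurs in $A$. Now $h_u^\pm(S)$ is the maximum or minimum over $\theta$ of $(A_{\theta,S}/A)(B/B_\theta)$. Lemma 2.1 applies to both factors and gives

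$$0\le h_u^\pm\le C_1,\qquad\|h_{u+1}^\pm-h_u^\pm\|\le C_1v(u) \tag{2.6}$$

There are finitely many zero patterns, so all constants depend only on $n$ and $\kappa$.

To prove (1.7), let $e_u=1+h_u^+/C_1$, so that $1\le e_u\le2$. By (2.4)–(2.6),

$$K_ue_u\le e_u-(C_1N_u)^{-1}\le\exp[-c\gamma_k(u)]\,e_u,\qquad e_{u+1}\le\exp[v(u)]\,e_u$$

Applying these inequalities alternately, we find

$$K_{s+1}\cdots K_t1\le K_{s+1}\cdots K_te_t\le2\exp(-c\Gamma_k+V)$$

Together with (2.3), this yields (1.7).

To prove (1.8), let $S$ maximize $h_{s+1}^-$, and put $h^*=\max h_t^-$. Let $p_S$ be the probability that particles started from $S$ at time $s$ have no collision up to time $t$. By (2.4)–(2.6),

$$h^*p_S\ge(K_{s+1}\cdots K_th_t^-)(S)\ge h^-_{s+1}(S)-C_2\Gamma_k-C_1V\ge h^*-C_2\Gamma_k-2C_1V$$

Since $h^*\ge c_1$, we get $\omega_S(P^{(s,t)})\le1-p_S\le C_3(\Gamma_k+V)$. If $\Gamma_k+V$ is small enough, Lemma 2.3(a) gives (1.8). ∎

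*Proof of Theorem 1.1.* Since $0=\gamma_1\le\gamma_2\le\cdots\le\gamma_n$, the convergent series in (1.5) are those with $k\le r$. If $r<n$, then (1.7) gives $d_{r+1}(P^{(s,t)})\to0$ for every $s$. If $r\ge2$, then (1.8) gives $d_r(P^{(s,t)})\ge(2n)^{-n}$ for all $t>s$, once $s$ is large. Since a stochastic matrix has rank at least 1, this proves (1). A stochastic matrix has rank 1 exactly when its rows coincide, so (3) follows.

For (2), choose $t_i\to\infty$ such that $P^{(s,t_i)}$ has a limit $B_s$ for every $s$. Then $B_{s-1}=P(s)B_s$, so $h_s=B_sf$ is a bounded solution for every vector $f$. Conversely, a bounded solution satisfies $h_s=P^{(s,t_i)}h_{t_i}$. It is therefore of this form, with $f$ a limit point of $h_{t_i}$. The kernels of $B_s$ decrease with $s$, and by (1) they have dimension $n-r$ for large $s$. This proves (2). ∎

## 3. TIME SCALES AND THE LIMIT OF THE TRANSITION PROBABILITIES

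In this section we prove Theorem 1.3. Throughout, $t$ is large enough that the zero pattern is constant and $\sigma_1(t)>0$.

The first lemma describes the time scales of the one-step matrices. Hierarchies of this kind, and the use of forests to estimate eigenvalues, are familiar for homogeneous chains (Refs. 5, 12, and 13). The use of resolvents to study metastability appears in Ref. 22.

Let $L(t)$ have zero row sums and nonnegative off-diagonal entries $(1+o(1))w_{ij}(t)$. Let $\nu_1=0,\nu_2,\dots,\nu_n$ be the eigenvalues of $-L(t)$ in order of increasing modulus. For $z>0$ put $R_t(z)=z(z-L(t))^{-1}$. Apply the forest formulas of Section 2 with all rates to $\partial$ equal to $z$. This gives

$$\det(z-L(t))=\sum_{k=1}^nz^k\sigma_k,\qquad R_t(z)=\frac{\sum_kz^kF_k}{\sum_kz^k\sigma_k} \tag{3.1}$$

In (3.1) the forest weights are those of $L(t)$. They differ from those of $W(t)$ by factors $1+o(1)$, which affect none of the limits below.

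We also use a theorem of Dmitriev and Dynkin (Ref. 11): every eigenvalue $\lambda$ of an $n\times n$ stochastic matrix satisfies $\operatorname{Re}(1-\lambda)\ge|1-\lambda|\sin(\pi/n)$. Applied to $I+\eta L(t)$ with $\eta>0$ small, it gives

$$\operatorname{Re}\nu_k\ge|\nu_k|\sin(\pi/n) \tag{3.2}$$

**Lemma 3.1.** There are integers $n=m_{-1}\ge m_0>m_1>\cdots>m_J=1$ and sequences $\rho_0\equiv1,\rho_1,\dots,\rho_J$, depending only on $W$, with the following properties. For $a\ge1$, the sequence $\rho_a$ is a quotient of monomials of degree less than $n$, and $\rho_a/\rho_{a-1}\to0$. With $\Pi_a=\lim F_{m_a}/\sigma_{m_a}$, so that $\Pi_{-1}=I$, we have for $0\le a\le J$:

(i) $|\nu_k|\asymp\sigma_{k-1}/\sigma_k\asymp\rho_a$ for $m_a<k\le m_{a-1}$.

(ii) The limit $R^a(z)=\lim_tR_t(z\rho_a(t))$ exists for $z>0$. It tends to $\Pi_a$ as $z\to0$, and to $\Pi_{a-1}$ as $z\to\infty$. These two matrices are projections which commute with $R^a(z)$, and for some $c(z)>0$,

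$$\Pi_aR^a(z)=\Pi_a,\qquad\Pi_{a-1}R^a(z)=R^a(z),\qquad R^a(z)\ge c(z)(\Pi_a+\Pi_{a-1}) \tag{3.3}$$

(iii) For $a\ge1$ there is a matrix $A_a=A_a\Pi_{a-1}=\Pi_{a-1}A_a$ with $R^a(z)(z-A_a)=z\Pi_{a-1}$. The range of $\Pi_{a-1}$ has dimension $m_{a-1}$. The numbers $-\nu_k/\rho_a$, $k\le m_{a-1}$, converge as a multiset to the eigenvalues of $A_a$ on this range. Finally, $e^{\tau A_a}\Pi_{a-1}\to\Pi_a$ as $\tau\to\infty$.

*Proof.* Factor $\prod_k(z+\nu_k)$ into real linear and quadratic factors. By (3.2), its coefficients are comparable to those of $\prod_k(z+|\nu_k|)$. Hence $\sigma_k\asymp|\nu_{k+1}\cdots\nu_n|$, and $\sigma_{k-1}/\sigma_k\asymp|\nu_k|$ for $k\ge2$.

By tameness, every ratio of monomials has a limit in $[0,\infty]$. Among the forests with $k$ roots, choose one whose weight $M_k$ has the largest order. Then $\sigma_k/M_k$ has a finite positive limit, and $F_k/\sigma_k$ has a limit $\Phi_k$.

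The quotients $M_{k-1}/M_k$, $2\le k\le n$, are bounded and, up to constant factors, nondecreasing in $k$. Each of them has a limit, and so does the ratio of any two. They therefore split into consecutive groups $m_a<k\le m_{a-1}$ of equal order. Group 0, which may be empty, consists of those which do not tend to zero. For $a\ge1$ let $\rho_a$ be any quotient in group $a$. This proves (i).

The ratio of $\rho_a^k\sigma_k$ to $\rho_a^{k-1}\sigma_{k-1}$ tends to $\infty$ for $2\le k\le m_a$. It has a finite positive limit for $m_a<k\le m_{a-1}$, and it tends to 0 for larger $k$. Thus (3.1) gives, with constants $c_k>0$,

$$R^a(z)=\sum_{k=m_a}^{m_{a-1}}c_kz^k\Phi_k\Big/\sum_{k=m_a}^{m_{a-1}}c_kz^k$$

This proves the statements about limits in (ii), and the inequality in (3.3). The matrices $R^a(z)$ commute, and the resolvent identity passes to the limit:

$$zR^a(z')-z'R^a(z)=(z-z')R^a(z)R^a(z') \tag{3.4}$$

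Sending the variables to 0 or $\infty$ gives the rest of (ii).

Let $\mathcal V$ be the range of $\Pi_{a-1}$. For large $z_0$, the matrix $R^a(z_0)$ is invertible on $\mathcal V$. Set $A_a=z_0[I-R^a(z_0)^{-1}]$ on $\mathcal V$, and $A_a=0$ on the kernel of $\Pi_{a-1}$. Then (3.4) with $z'=z_0$ gives $R^a(z)(z-A_a)=z\Pi_{a-1}$.

The eigenvalues $(1+\nu_k/\rho_a)^{-1}$ of $R_t(\rho_a)$ converge to those of $R^a(1)$. By (i), exactly $m_{a-1}$ of the limits are nonzero. This identifies $\dim\mathcal V$ and the spectrum of $A_a$ on $\mathcal V$. By (3.2), the nonzero eigenvalues of $A_a$ have negative real parts. Since $z(z-A_a)^{-1}\to\Pi_a$ on $\mathcal V$ as $z\to0$, the eigenvalue 0 is semisimple there, with eigenprojection $\Pi_a$. The last assertion follows. ∎

Let $b$ be the largest $a$ with $\sum_t\rho_a(t)=\infty$. By (i), we have $\ell=m_b$ and $\Pi=\Pi_b$. The rows of $\Pi_J=\Phi_1$ are identical. We write $\tau_a(s,t)=\sum_{u=s+1}^t\rho_a(u)$.

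The next lemma connects these objects with the nonstationary chain.

**Lemma 3.2.** Suppose that (1.4) holds for large $t$, and put $\chi=\kappa^{2n}$. Fix $a$, a number $z>0$, and an indicator function $f$ on $\Omega$. There are vectors $g_t^\pm\ge0$, defined for large $t$, such that $\sum_t\|g_t^\pm-g_{t-1}^\pm\|<\infty$ and

$$\pm\big[P(t)g_t^\pm-g_t^\pm-z\rho_a(t)(g_t^\pm-f)\big]\le0 \tag{3.5}$$

Their limits $g^\pm$ satisfy

$$\chi^{-1}R^a(z)f\le g^\pm\le\chi R^a(z)f \tag{3.6}$$

*Proof.* Apply Lemma 2.2 with $\mathcal X=\Omega$ and with $z\rho_a(t)f$ in place of $f$. Let the rate from $i$ to $j$ range over $[\kappa^{-1}w_{ij}(t),\kappa w_{ij}(t)]$, and fix all rates to $\partial$ at $z\rho_a(t)$. Then (2.2) gives (3.5).

At each vertex of the box, the solution is the second expression in (3.1), evaluated at $z\rho_a(t)$ and applied to $f$. The only change is that each forest weight is multiplied by a constant between $\kappa^{-n}$ and $\kappa^n$. This gives (3.6).

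Write $\rho_a=M/M'$, and multiply the numerator and denominator of that expression by $M'^{\,n}$. Both become polynomials of degree less than $n^2\le D$ to which Lemma 2.1 applies. Each vertex solution thus has bounded variation, and so do their maximum and minimum. ∎

Multiplying (3.5) at time $u$ by $P^{(s,u-1)}$ and summing, we obtain

$$\pm\Big[P^{(s,t)}g_t^\pm-g_s^\pm-z\sum_{u=s+1}^t\rho_a(u)P^{(s,u-1)}(g_u^\pm-f)\Big]\le\sum_{u>s}\|g_u^\pm-g_{u-1}^\pm\| \tag{3.7}$$

*Proof of Theorem 1.3(1).* Suppose that $\Pi_b(j,j)=0$. Let $a\le b$ be the least index with $\Pi_a(j,j)=0$. Then $a\ge0$ and $\Pi_{a-1}(j,j)>0$. Let $f$ be the indicator of $\{l:\Pi_a(l,l)=0\}$.

The definition by forests shows that $\Pi_a(i,l)\le\Pi_a(l,l)$, so $\Pi_af=0$. By (3.3), $\Pi_aR^a(z)f=0$. Hence $R^a(z)f$ vanishes wherever $f$ does. It also tends to 0 as $z\to0$. We can therefore fix $z\le1$ such that $g^+\le f/2$.

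Let $\mu_t$ be any row of $P^{(s,t)}$, and put $y_t=\mu_tg_t^+$. Since $g_t^+-f\le-g_t^++o(1)$, (3.5) gives

$$y_t\le[1-z\rho_a(t)]y_{t-1}+o(\rho_a(t))+\|g_t^+-g_{t-1}^+\|$$

As $\sum\rho_a=\infty$, it follows that $y_t\to0$. By (3.3) and (3.6) we have $g^+(j)>0$, so $\mu_t(j)\to0$.

Conversely, suppose that $\Pi_b(j,j)>0$. Let $f=1_j$, and let $\mu_t$ be row $j$ of $P^{(s,t)}$. We claim that, for $s$ large,

$$\inf_{t\ge s}\mu_t\Pi_bf>0 \tag{3.8}$$

If $b=J$, this holds because the rows of $\Pi_J$ coincide. If $b<J$, fix $\eta>0$ and choose $z$ so large that $\|R^{b+1}(z)f-\Pi_bf\|\le\eta$. Since $\sum\rho_{b+1}<\infty$, (3.7) with $a=b+1$ gives $\mu_tg^-\ge g^-(j)-\eta$ for all $t\ge s$, once $s$ is large. By (3.6),

$$\chi(\mu_t\Pi_bf+\eta)\ge\chi^{-1}[\Pi_b(j,j)-\eta]-\eta$$

For small $\eta$ this proves (3.8).

Now take $g^-$ with $a=b$ and $z=1$. By (3.3), (3.6), and (3.8), we have $\liminf_u\mu_{u-1}g_u^->0$. By (3.7), the partial sums of $\sum_u\rho_b(u)[\mu_{u-1}g_u^--\mu_{u-1}(j)]$ are bounded above. Since $\sum\rho_b=\infty$, the sequence $\mu_u(j)$ cannot tend to zero. ∎

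For the rest of the section we assume the hypotheses of part (2), and take $L(t)=P(t)-I$. The entries of $W$ are bounded, and they converge by tameness. Hence $P=\lim P(t)$ does exist.

By aperiodicity, $m$ eigenvalues of $P(t)$ tend to 1, and the others stay away from the unit circle. For the former, $1-|1-\nu|=\operatorname{Re}\nu+O(|\nu|^2)$. With (3.2), this gives $\gamma_k\asymp|\nu_k|\asymp\sigma_{k-1}/\sigma_k$ for $k\ge2$. Thus $\ell=r$. Moreover $m_0=m$, and

$$\Pi_0=\lim_{z\to0}z(z+I-P)^{-1}=\lim_{p\to\infty}P^p$$

The following proposition says that on each time scale the chain follows a homogeneous one. For a single scale, compare Ref. 3.

**Proposition 3.1.** Along any sequence of pairs $s\le t$ with $s\to\infty$:

(A) For $0\le a\le J$, if $\tau_a(s,t)\to\infty$, then $P^{(s,t)}(I-\Pi_a)\to0$.

(B) For $1\le a\le J$, if $\tau_a(s,t)$ is bounded, then $P^{(s,t)}\Pi_{a-1}-e^{\tau_a(s,t)A_a}\Pi_{a-1}\to0$.

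(C) For $1\le a\le J$, if $\tau_a(s,t)\to\tau\in(0,\infty)$, then $P^{(s,t)}\to e^{\tau A_a}\Pi_{a-1}$.

*Proof.* We use induction on $a$. If $t-s\to\infty$, then for fixed $p$,

$$\|P^{(s,t)}(I-\Pi_0)\|\le\|P^{(t-p,t)}(I-\Pi_0)\|\to\|P^p(I-\Pi_0)\|$$

Letting $p\to\infty$ gives (A) for $a=0$.

Let $a\ge1$, assume (A) for $a-1$, and write $R=R^a(1)$. Every $\kappa>1$ is admissible in (1.4) for large $t$. Use (3.7) with both signs, with $z=1$, and with $f=1_j$ for each $j$. By (3.6), replacing $g_u^\pm$ by $Rf$ makes an error of at most $\chi-1+o(1)$ in each of these vectors. Letting $\kappa\downarrow1$, we obtain

$$P^{(s,t)}R=R+\sum_{u=s+1}^t\rho_a(u)P^{(s,u-1)}(R-I)+o(1) \tag{3.9}$$

This holds as $s\to\infty$, uniformly over $t$ with $\tau_a(s,t)\le T$, for any fixed $T$.

By Lemma 3.1(iii), $R-I=RA_a-(I-\Pi_{a-1})$. We show that the term $I-\Pi_{a-1}$ contributes $o(1)$ to (3.9). Given $\eta>0$, the induction hypothesis provides $T'$ such that $\|P^{(s,u-1)}(I-\Pi_{a-1})\|\le\eta$ when $s$ is large and $\tau_{a-1}(s,u-1)\ge T'$. These indices $u$ contribute at most $\eta T$. The others contribute at most

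$$2\,(T'+\sup\rho_{a-1})\sup_{u>s}\frac{\rho_a(u)}{\rho_{a-1}(u)}$$

which tends to zero. Thus $Z(t)=P^{(s,t)}R$ satisfies

$$Z(t)=R+\sum_{u=s+1}^t\rho_a(u)Z(u-1)A_a+o(1)$$

The discrete Gronwall inequality and $\rho_a\to0$ give

$$Z(t)=R\prod_{u=s+1}^t[I+\rho_a(u)A_a]+o(1)=Re^{\tau_a(s,t)A_a}+o(1)$$

Multiplying on the right by $I-A_a$ proves (B).

If $\tau_a(s,t)\to\tau>0$, then $\tau_{a-1}(s,t)\to\infty$. So (C) follows from (B) and the induction hypothesis.

Finally, suppose that $\tau_a(s,t)\to\infty$. Fix $\tau>0$, and choose $s'\in[s,t]$ with $\tau_a(s',t)\to\tau$. By (C),

$$\|P^{(s,t)}(I-\Pi_a)\|\le\|P^{(s',t)}(I-\Pi_a)\|\to\|e^{\tau A_a}\Pi_{a-1}(I-\Pi_a)\|$$

The right side tends to zero as $\tau\to\infty$. This proves (A) for $a$. ∎

*Proof of Theorem 1.3(2).* Letting $z\to0$ in (3.1) shows that $\pi(t)$ is the common row of $F_1/\sigma_1$, computed from $P(t)$. Hence $\pi(t)$ converges to the common row $\pi$ of $\Pi_J$. By Lemma 3.1, $\Pi=\Pi_b$ is a projection of rank $m_b=r$.

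As $u\to\infty$, we have $\sup_{t\ge u}\|P^{(u,t)}\Pi-\Pi\|\to0$. This is trivial if $b=J$. Otherwise it follows from (B) with $a=b+1$, since $\sum\rho_{b+1}<\infty$. Together with (A) for $a=b$, it gives

$$\lim_{u\to\infty}\ \limsup_{t\to\infty}\|P^{(u,t)}-\Pi\|=0 \tag{3.10}$$

For $s\le u\le t$ we have $\|P^{(s,t)}-P^{(s,u)}\Pi\|\le\|P^{(u,t)}-\Pi\|$. So $P^{(s,t)}$ is a Cauchy sequence in $t$, and (1.10) follows.

If $r=1$, then $\Pi=\Pi_J$, and (1.10) gives $P^{(s,\infty)}=\Pi_J$ for all $s$. If $r>1$, then by (1.10) the rows of $P^{(s,\infty)}$ are not all equal for large $s$. ∎

*Proof of Theorem 1.3(3).* Choose $a$ with $m_a<k\le m_{a-1}$. Then $1\le a\le b$. By Lemma 3.1(iii), $(\gamma_2+\cdots+\gamma_k)/\rho_a$ has a limit $\alpha>0$, and the matrix $B=\Lambda^k(e^{A_a}\Pi_{a-1})$ has spectral radius $e^{-\alpha}$.

Let $t_i$ be the first $t\ge s$ with $\tau_a(s,t)\ge i$, and put $B_i=\Lambda^kP^{(t_{i-1},t_i)}$. By (C), $B_i\to B$ as $i\to\infty$, and $\sup_i\|B_i-B\|\to0$ as $s\to\infty$. Since $d_k(P^{(s,t)})$ is nonincreasing in $t$, it suffices to prove that, for large $s$,

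$$\lim_{i\to\infty}\frac1i\log\|B_1\cdots B_i\|=-\alpha \tag{3.11}$$

For the upper bound, use norms in which $\|B\|$ is arbitrarily close to $e^{-\alpha}$.

For the lower bound we use the standard invariant cone argument. Split the space of row vectors into $B$-invariant subspaces $\mathcal E'\oplus\mathcal E''$, where $\mathcal E'$ corresponds to the eigenvalues of modulus $e^{-\alpha}$. Write $x=x'+x''$ accordingly. Choose norms and numbers $0\le\theta''<\theta'$ such that $|xB|\ge\theta'|x|$ on $\mathcal E'$ and $|xB|\le\theta''|x|$ on $\mathcal E''$.

For large $s$, every $B_i$ maps the cone $\{x\ne0:|x''|\le|x'|\}$ into itself. An orbit $x_i=x_{i-1}B_i$ in this cone satisfies $x_i'=x_{i-1}'B+o(|x_{i-1}'|)$. For every $\theta<e^{-\alpha}$ there is a norm on $\mathcal E'$ with $|xB|\ge\theta|x|$. Hence $\liminf i^{-1}\log|x_i'|\ge-\alpha$, which proves (3.11). ∎

## 4. ANNEALING WITH TIME-DEPENDENT ENERGIES

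In this section we deduce Theorem 1.4 from Theorems 1.1 and 1.3.

*Proof of Theorem 1.4.* Suppose that $H_t(i)=G_i(t)+O(1)$ with $G_i$ logarithmico-exponential. Each $G_j-G_i$ eventually has a constant sign. Hence the weights $w_{ij}=q_{ij}\exp\{-[G_j-G_i]^+\}$ are eventually logarithmico-exponential. They form a tame family, to which the chain is comparable. If the error is $o(1)$, we obtain equivalence by taking $w_{ii}=\lim p_{ii}(t)>0$ on the diagonal.

Now consider any chain (1.12) comparable to a tame family. The number $e^{H_t(j)-H_t(i)}$ is the product of $p_{yx}(t)/p_{xy}(t)$ over the steps $x\to y$ of a simple $Q$-path from $i$ to $j$. It is therefore comparable to a ratio of monomials. Thus either $i$ is below $j$, or this number is bounded.

Give the edge $\{i,j\}$ the conductance

$$e^{-H_t(i)}p_{ij}(t)=q_{ij}e^{-\max[H_t(i),H_t(j)]}$$

In a network on at most $n+1$ vertices, let $c^*$ be the maximum, over paths joining two given vertices, of the least conductance on the path. The effective conductance between the two vertices is comparable to $c^*$. Indeed, a best path gives the lower bound $c^*/n$. The edges of conductance at most $c^*$ contain a separating cut, which gives the upper bound $(n+1)^2c^*$.

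(1) Join each state $i$ to $\partial$ by an edge of conductance $ze^{-H_t(i)}$. The effective resistance between $j$ and $\partial$ is $e^{H_t(j)}(z+I-P(t))^{-1}_{jj}$. By (3.1), the resolvents built from $P(t)$ and from $W(t)$ are comparable entry by entry. Hence, uniformly in $t$ and $0<z\le1$,

$$\frac1{R_t(z)_{jj}}\asymp\max_i\ \min\Big\{\frac{e^{H_t(j)-H_t(j,i)}}z,\ e^{H_t(j)-H_t(i)}\Big\} \tag{4.1}$$

Put $x_t=e^{-E_t(j)}$. The second entry of the minimum tends to $\infty$ if $i$ is below $j$, and is bounded otherwise. Replacing $z$ by $z\rho_a(t)$ in (4.1) therefore gives two facts. First, for $0<z\le1$,

$$\frac1{R^a(z)_{jj}}\le C\Big(1+\frac1z\liminf_t\frac{x_t}{\rho_a(t)}\Big) \tag{4.2}$$

Second, if $R^a(1)_{jj}>0$, then $x_t=O(\rho_a(t))$.

Suppose that $\Pi_b(j,j)=0$. For $a=b$, the left side of (4.2) tends to $\infty$ as $z\to0$. Hence $\liminf x_t/\rho_b(t)>0$, and $\sum x_t=\infty$.

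Suppose that $\Pi_b(j,j)>0$. If $b<J$, then $R^{b+1}(1)_{jj}>0$ by (3.3). So $x_t=O(\rho_{b+1}(t))$, which is summable. If $b=J$, then $\pi_j(t)$ is bounded away from zero. So no state is below $j$, and $x_t=0$. Part (1) now follows from Theorem 1.3(1).

(2) The eigenvalues of $P(t)$ are real and at least $-1+2\min_iq_{ii}$. Thus $1/\gamma_2\asymp\sum_{k\ge2}(1-\lambda_k)^{-1}$. Let $Z_t=\sum_ie^{-H_t(i)}$, and let $\mathcal R_t(i,j)$ be the effective resistance in the network without $\partial$. The eigentime and commute time identities for reversible chains (Ref. 1, Chap. 3) give

$$\sum_{k\ge2}\frac1{1-\lambda_k(t)}=\frac{Z_t}2\sum_{i\ne j}\pi_i(t)\pi_j(t)\mathcal R_t(i,j)$$

Since $\mathcal R_t(i,j)\asymp e^{H_t(i,j)}$ and $Z_t\asymp e^{-\min H_t}$, we obtain $\gamma_2(t)\asymp e^{-E_t}$. The first assertion follows from Theorem 1.1(3). The second follows from Theorem 1.3(2), because the limiting matrix has a positive diagonal. ∎

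## APPENDIX

Here we show that the regularity assumption cannot be dropped, and compare our criterion with that of Ref. 15. Let $0<\varepsilon(t)\le1/2$ with $\varepsilon(t)\to0$, and put

$$P(t)=\begin{pmatrix}1-\varepsilon&\varepsilon&0\\1-\varepsilon&0&\varepsilon\\\varepsilon^3&0&1-\varepsilon^3\end{pmatrix},\qquad\varepsilon=\varepsilon(t) \tag{A1}$$

The limiting matrix has the absorbing states 1 and 3, and it sends 2 to 1. The invariant vector is proportional to $(\varepsilon,\varepsilon^2,1)$, so $\pi(t)\to(0,0,1)$. The nonzero eigenvalues of $I-P(t)$ have sum $1+\varepsilon+\varepsilon^3$ and product $\varepsilon^2+\varepsilon^3+\varepsilon^4$. Hence $\gamma_2\sim\varepsilon^2$.

The series in Theorem 1.1(2) of Ref. 15 has terms $\phi(t)+\psi(t)$, which here equal $\varepsilon(t)^3$. It misses the passage $1\to2\to3$, which is of second order in $P(t)-P$. (Moving mass $\varepsilon^4$ from the entry $(1,1)$ to the entry $(1,3)$ makes both $\phi$ and $\psi$ positive. This change is summable for the schedules below and does not affect the conclusions.)

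**Example 1.** Take $\varepsilon(t)=\frac12t^{-1/2}$. The chain is tame and (1.6) holds. By Theorem 1.3, every row of $P^{(0,t)}$ tends to $(0,0,1)$. But $\sum(\phi+\psi)<\infty$, so assertion (1.21) of Ref. 15, that the rows do not merge, fails.

For the next two examples, start the chain $X_t$ at time $s$, and let $y_t=\Pr(X_t=3)$. For $t>s$ we have $\Pr(X_t=2)=\varepsilon(t)\Pr(X_{t-1}=1)$. Therefore

$$y_{t+1}-y_t=a_t\Pr(X_{t-1}=1)-b_ty_t,\qquad a_t=\varepsilon(t)\varepsilon(t+1),\quad b_t=\varepsilon(t+1)^3 \tag{A2}$$

Moreover, $\Pr(X_{t-1}=1)=1-y_t+o(1)$ as $t\to\infty$.

Fix $0<\alpha<1$, and cut time into blocks of length four. In block $j$, let $\varepsilon$ take the values $\xi=\frac12j^{-\alpha}$ and $\zeta=\frac12j^{-1}$. It does so either in the *alternating* order $(\xi,\zeta,\xi,\zeta)$ or in the *paired* order $(\xi,\xi,\zeta,\zeta)$. The sum of $a_t$ over block $j$ is $O(j^{-1-\alpha})$ in the first case, and of order $j^{-2\alpha}$ in the second. The sum of $b_t$ is of order $j^{-3\alpha}$ in both.

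**Example 2.** Take $\alpha=1/2$. If all blocks are alternating, then $\sum(a_t+b_t)<\infty$. For large $s$, (A2) shows that $y_t$ stays near 0 when $X_s=1$, and near 1 when $X_s=3$. The chain is not weakly ergodic, although (1.6) holds.

If all blocks are paired, then $\sum a_t=\infty$ and $\sum b_t<\infty$. So $y_t\to1$ from every start. The two chains use the same matrices, so no series $\sum\Phi(P(t))$ with $\Phi\ge0$ can distinguish them.

Both chains are equivalent to families with positive entries $1,\varepsilon,\varepsilon^3$. For these families every ratio of monomials has a limit, and $\sum v(t)^p<\infty$ for every $p>2$. Neither property can therefore replace tameness in Theorem 1.1.

**Example 3.** Take $\alpha=1/3$, so that $\sum(\phi+\psi)=\infty$. Suppose that all blocks from some point on are alternating. Then the block sums of $a_t$ are negligible compared with those of $b_t$, and $\sum b_t=\infty$. By (A2), $y_t\to0$, whatever the earlier blocks were. If instead all blocks from some point on are paired, the roles are reversed and $y_t\to1$.

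Using sufficiently long runs of the two types in turn, we obtain $\liminf p_{13}^{(0,t)}=0$ and $\limsup p_{13}^{(0,t)}=1$. Thus $\pi(t)$ converges and $P^{(0,t)}$ does not. This is possibility (d) in the Introduction of Ref. 15, and it contradicts assertion (1.24) there.

**Example 4.** The necessity of (1.6) also fails without tameness, even when every entry is monotone. Let the only moves be $1\to2$, with probability $f(t)$, and $2\to3$, with probability $g(t)$. Then $\gamma_2=\min(f,g)$.

Put $c_j=2^{-j^2}$, and cut time into consecutive intervals of lengths $1/c_j$, $j\ge1$. On the $j$th interval let $(f,g)=(c_j,c_{j+1})$ if $j$ is odd, and $(f,g)=(c_{j+1},c_j)$ if $j$ is even. Both sequences are nonincreasing and have infinite sum, so the chain is absorbed at 3 from every start. Yet $\sum_t\gamma_2(t)=\sum_jc_{j+1}/c_j<\infty$.
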